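# Byzantine Machine Learning: how many distances does MultiKrum need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krum and MultiKrum compute all pairwise distances between $n$ vectors, $f$ of which are Byzantine, and use them to select $m$ vectors to average. Bareilles, Bouaziz, Fageot and El Mhamdi recently bounded the robustness coefficient $\kappa^\star$ of these rules as a function of $m$. We ask how many of the distances are needed, and find that the answer is governed by $m$. For $f/n$ bounded away from $1/2$, we give a deterministic rule that reads $O(n)$ distances, fixed in advance, and has the optimal order $\kappa^\star=O(f/(n-2f))$. For small $f/n$, it is asymptotically at least as robust as $(n-f)$-MultiKrum. The two usual values of $m$ allow no such saving when $f=\Theta(n)$. With $m=n-f$, every robust rule reads $\Omega(n^2)$ fixed distances. With $m=1$, the best coefficient on a linear budget is $\Theta(\log^2 n)$ in high dimension. We give matching bounds for the intermediate values of $m$, and show that both obstructions disappear when the pairs are chosen adaptively.

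## 1 Introduction

In distributed learning, a server combines vectors sent by $n$ workers, of whom $f$ may be adversarial. The $m$-MultiKrum rule [2] scores each vector by its distances to the others and averages the $m$ vectors of lowest score. Krum is the case $m=1$.

The selection depends on the inputs only through their pairwise distances. Secure aggregation protocols exploit this: they keep the vectors hidden, and reveal only the distances and the final average [4, 5]. The price is that $\binom n2$ distances must be computed and disclosed.

Bareilles et al. [1] introduced the *robustness coefficient* $\kappa^\star$ of an aggregation rule and studied its dependence on $m$ for MultiKrum, with particular attention to $m=1$ and $m=n-f$. When $f/n$ is a constant, their bounds put all values of $m$ within a constant factor of each other. We ask:

> What robustness coefficient can a rule reach if it must select its $m$ vectors after reading only $N$ distances?

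With this constraint, the choice of $m$ decides whether the coefficient is bounded, grows with $n$, or is infinite.

### 1.1 Contributions

- We define *sparse MultiKrum*, which reads the distances along an expander. For a suitable $m$, its coefficient has the optimal order (Theorem 1 and Corollary 1).
- We prove two lower bounds, one for small $m$ and one for large $m$, that apply to every rule reading a fixed set of pairs (Theorems 4 and 5). Sparse MultiKrum matches both on a linear budget.
- We show that a single vector can be selected with bounded coefficient from $O(n\log^4 n)$ fixed distances (Theorem 2), and that $O(n)$ adaptive distances suffice for every $m$ (Theorem 3).

One gap remains. The number of fixed distances needed for a bounded coefficient at $m=1$ is located only between $n\log^2n$ and $n\log^4n$.

Section 2 defines the model and the rule. Section 3 states the results and proves the lower bounds. Section 4 proves the upper bounds. Section 5 illustrates them for a constant fraction of adversaries, and Section 6 concludes.

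### 1.2 Background & Related Work

**Robustness coefficients.** Allouah et al. [3] defined $(f,\kappa)$-robustness and proved that every rule has $\kappa^\star\ge f/(n-2f)$. In [1], it is shown that $m$-MultiKrum has $\kappa^\star\le(\sqrt2+1)^2\frac{n-f}{n-2f}$, with a better bound for large $m$ that stays above $1$. It is also shown there that $(n-f)$-MultiKrum has $\kappa^\star\ge4f/(n-2f)$ when $n>3f$. Recent constants for other rules appear in [6, 7]. Rules such as the trimmed mean are fast and have coefficient $O(f/n)$ away from the breakdown point [3], but they read coordinates and so lie outside our model.

**Distance queries.** In a general metric space, a deterministic algorithm needs $n^{1+\Omega(1)}$ queries to find a constant-factor approximate median (Chang [8]) or center with outliers (Narayanan [9]), even if it is adaptive. These bounds are tight. Narayanan also gives linear-time algorithms in normed spaces, which use coordinates or vector operations. Theorems 2 and 3 show that, for Euclidean inputs and the coefficient $\kappa^\star$, distances alone avoid the polynomial overhead. As in Chang's argument, our lower bound for small $m$ treats heavily queried points separately. Its new difficulty is to realize all the answers exactly in Euclidean space.

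**Fault diagnosis.** Identifying all $f$ faulty units of a network by mutual tests requires in-degree $f$ [10], whereas bounded-degree expanders identify most of them [11]. Our threshold near $m=n-f$ is a geometric counterpart of this fact.

**Borrowed tools.** The closure argument of Lemma 1 comes from almost-everywhere agreement [12], and our score is a generalized core number [13]. Theorem 2 uses a deterministic form of bucketing [14]. Lemma 4 combines halving by signs [15, 16] with the sampling of a Gram matrix along an expander [17].

| Vectors averaged | Best coefficient from $Dn$ fixed distances | Fixed distances needed for $\kappa^\star=O(1)$ |
|---|---|---|
| $m=1$ | $\Theta(\log^2n)$ | $\Omega(n\log^2n)$ and $O(n\log^4n)$ |
| $m=o(n)$ | $\Theta(\log^2\frac nm)$ | $\Omega(n\log^2\frac nm)$ and $O(n\log^4\frac nm)$ |
| $m=\lfloor n/2\rfloor$ | $\Theta(1)$ | $\Theta(n)$ |
| $m=n-f-k$, with $k=o(n)$ | $+\infty$ | $\Theta(n^2/(k+1))$ |

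*Table 1: Results of this work for $f/n$ tending to a constant in $(0,1/2)$, dimension $d\ge n-1$, and a sufficiently large constant $D$.*

## 2 Robustness on a distance budget

**Notations.** The inputs are $x_1,\dots,x_n\in\mathbb R^d$. We assume $n>2f$ and $1\le m\le n-f$, and write
$$h=n-f,\qquad \gamma=\frac{n-2f}{n},\qquad \ell=\log\frac nm .$$
Logarithms are natural. For a set or multiset $A$ of indices, $\bar x_A$ is the mean and $\Sigma_A=\frac1{|A|}\sum_{i\in A}\|x_i-\bar x_A\|^2$ is the variance. For a real sequence $a$, we write $\|a\|_A^2=\sum_{i\in A}a_i^2$. In Sections 3 and 4, implied constants are absolute.

### 2.1 Rules that read few distances

Following [1], the robustness coefficient $\kappa^\star(F)$ is the least $\kappa\ge0$ such that
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\kappa\,\Sigma_S$$
for all inputs and all $S\subset[n]$ of size $n-f$. It is $+\infty$ if no such $\kappa$ exists. The rule is *robust* if $\kappa^\star(F)$ is finite.

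**Definition 1.** An *$(m,N)$-rule* consists of a fixed set $E$ of at most $N$ pairs of indices, and a function that maps the distances $(\|x_i-x_j\|)_{\{i,j\}\in E}$ to a set $M\subset[n]$ of size $m$. The rule outputs $\bar x_M$. We denote by $\kappa_m^\star(N)$ the infimum of $\kappa^\star$ over all $(m,N)$-rules. In an *adaptive* $(m,N)$-rule, each pair may depend on the previous answers.

All rules are deterministic. Note that $m$-MultiKrum is an $(m,\binom n2)$-rule.

### 2.2 Sparse MultiKrum

Our constructions use one external result. By Marcus, Spielman and Srivastava [18, Theorem 1.1], for all $p\ge1$ and $D\ge3$ there are permutations $\pi_1,\dots,\pi_D$ of $[p]$ whose matrices have an average $P$ with
$$\|P-J/p\|_{\rm op}\le2/\sqrt D, \tag{1}$$
where $J$ is the all-ones matrix. We call $L_i=(\pi_1(i),\dots,\pi_D(i))$ the *list* of $i$, and count its entries with multiplicity. Each index occurs exactly $D$ times in the lists altogether. We apply (1) to sequences of vectors coordinate by coordinate.

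A low score computed from $L_i$ alone would mean little, since a Byzantine index may have only accomplices in its list. We therefore require the neighbors that support an index to be supported themselves.

**Definition 2.** Fix lists of length $D$ on $[n]$ satisfying (1). A set $C\subset[n]$ is *$t$-supported* if, for each $i\in C$, at least $D/2$ entries $j$ of $L_i$ satisfy $j\in C$ and $\|x_i-x_j\|\le t$. The *score* $c_i$ is the least $t$ such that $i$ belongs to a $t$-supported set. *Sparse $m$-MultiKrum*, denoted $F_m^{\rm sp}$, averages $m$ inputs of lowest score, with any fixed tie-breaking.

This is an $(m,Dn)$-rule. A union of $t$-supported sets is $t$-supported, so $C_t=\{i:c_i\le t\}$ is $t$-supported.

*Remark 1.* The scores can be computed by peeling. Repeatedly delete an index whose $\lceil D/2\rceil$-th smallest distance to its list is largest, treating deleted indices as infinitely far away. The score of an index is the smallest of these maxima seen up to its deletion.

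## 3 The bounds on $\kappa_m^\star(N)$

### 3.1 The upper bounds

**Theorem 1 (Sparse MultiKrum).** *Let $0<q\le\gamma/4$ and $D\ge256/(\gamma^2q)$.*

*(i) If $m\le n-f-\lfloor4qf\rfloor$, then*
$$\kappa^\star(F_m^{\rm sp})\le\frac{(n-f)(n-m)}{m^2}\left(2+49\sqrt{\frac q\gamma}+9\sqrt{\frac f{n-2f}}\right)^2 .$$

*(ii) If $m\le n/2$, then*
$$\kappa^\star(F_m^{\rm sp})\le32\,\frac{n-f}{n-2f}\left(3+\frac{\log(n/m)}{\log(1/q)}\right)^2 .$$

**Corollary 1.** *Take $m=n-f-\lfloor4qf\rfloor$.*

*(a) With $q=\gamma/4$, a budget of $O(n/\gamma^3)$ distances gives $\kappa^\star(F_m^{\rm sp})=O(f/(n-2f))$.*

*(b) For every $\eta>0$, there are $q$, $D$ and $\varepsilon>0$, depending only on $\eta$, such that $\kappa^\star(F_m^{\rm sp})\le(4+\eta)f/(n-2f)$ whenever $f\le\varepsilon n$.*

*Proof.* We have $4qf\le\gamma n/2$, so $m\ge n/2$. Also $n-m\le(1+4q)f$. Theorem 1(i) now gives (a). For (b), take $q$ and $\varepsilon\le1/4$ small enough, and $D=\lceil1024/q\rceil$. ∎

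Part (a) matches the universal lower bound up to a constant. Part (b) comes arbitrarily close to the *lower* bound $4f/(n-2f)$ proved in [1, Theorem 4] for $(n-f)$-MultiKrum, which reads all the distances.

The logarithm in Theorem 1(ii) can be removed either by a slightly larger budget or by adaptivity.

**Theorem 2 (Fixed pairs).** *For $m\le n/2$, there is an $(m,N)$-rule with $N=O(n/\gamma^3+n\ell^4)$ and $\kappa^\star=O(n/(n-2f))$.*

**Theorem 3 (Adaptive pairs).** *For every $m\le n-f$, there is an adaptive $(m,N)$-rule with $N=O(n/\gamma^3)$ and $\kappa^\star=O((n-m)/(n-2f))$.*

Theorems 1–3 hold in every dimension.

### 3.2 Two lower bounds

The first bound concerns small $m$. We give the rule uninformative distances, wait for its choice, and then bend the configuration so that the chosen points move away from the rest while every queried distance is preserved.

**Theorem 4 (Few vectors).** *If $d\ge n-1$ and $N\ge n$, then*
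$$\kappa_m^\star(N)+1\ \ge\ \frac1{90}\max\left(\frac fN\,\ell^2,\ \sqrt{\frac nN}\,\ell\right).$$

By the second term, selecting one vector with a bounded coefficient takes $\Omega(n\log^2n)$ fixed distances even when $f=0$.

*Proof.* The claim is trivial if $\ell<1$, so assume $\ell\ge1$. Consider a rule with pair set $E$ and finite coefficient $\kappa$. Let $\Delta$ be either $2N/f$ (if $f\ge1$) or $\ell\sqrt{N/n}$. In both cases $\Delta\ge1$, and it suffices to prove $\kappa+1\ge\ell^2/(45\Delta)$.

Let $H$ be the set of indices of degree greater than $\Delta$ in $E$, and let $V=[n]\setminus H$. Then $|H|\le2N/\Delta$. Put
$$\eta=(6\Delta)^{-1/2},\qquad R=2\eta\ell/\pi .$$
Give a pair of $E$ the length $\sqrt2$ if it lies in $V$, the length $0$ if it lies in $H$, and the length $\sqrt{R^2+1}$ otherwise. For an arbitrary set $M$ of size $m$, we construct inputs that realize these lengths.

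*A potential.* Let $G$ be the adjacency matrix of $E$ restricted to $V$, and define $\psi\in\mathbb R^V$ by
$$\psi=\mathbf 1+\frac nm\sum_{k\ge0}\Big(\frac G{2\Delta}\Big)^k\mathbf 1_{M\cap V}.$$
The row and column sums of $G$ are at most $\Delta$. Hence
$$\psi\ge1,\qquad \psi\ge n/m\ \text{ on }M\cap V,\qquad G\psi\le2\Delta\psi,\qquad \sum_{i\in V}\psi_i\le3n .$$
Place the indices of $V$ on a quarter circle:
$$\alpha_i=\frac\pi{2\ell}\min(\log\psi_i,\ell),\qquad y_i=R(\cos\alpha_i,\sin\alpha_i).$$
Then $\|y_i-y_j\|\le\eta|\log(\psi_j/\psi_i)|$.

*Restoring the lengths.* Let $W_{ij}=\frac12G_{ij}\|y_i-y_j\|^2$. The inequality $s^2\le8\cosh(s/2)$ gives $\sqrt t\log^2t\le4(1+t)$ for $t>0$. Therefore
$$\sum_jW_{ij}\sqrt{\psi_j/\psi_i}\le2\eta^2\sum_jG_{ij}\Big(1+\frac{\psi_j}{\psi_i}\Big)\le6\eta^2\Delta=1 .$$
So the symmetric matrix $W$ is similar to a nonnegative matrix with row sums at most $1$, and its eigenvalues lie in $[-1,1]$. Thus $I+W$ is the Gram matrix of unit vectors $(z_i)_{i\in V}$.

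Set $x_i=(y_i,z_i)$ for $i\in V$ and $x_i=0$ for $i\in H$. A pair of $E$ inside $V$ has squared length
$$\|y_i-y_j\|^2+2-2W_{ij}=2,$$
and the other pairs also have the prescribed lengths. The $n$ points span an affine space of dimension at most $n-1$, so they have an isometric copy in $\mathbb R^d$.

*The error.* Now let $M$ be the set that the rule selects on the prescribed lengths, and let $o=((R,0),0)$. Every $x_i$ with $i\in M$ has first coordinate $0$, so $\|\bar x_M-o\|\ge R$. For $i\in V$,
$$\|x_i-o\|^2\le1+\eta^2\log^2\psi_i\le1+\eta^2\psi_i .$$
Since $h>n/2$, every set $S$ of size $h$ satisfies
$$\Sigma_S+\|\bar x_S-o\|^2=\frac1h\sum_{i\in S}\|x_i-o\|^2\le1+6\eta^2+\frac{2|S\cap H|R^2}{n}.$$
If $\Delta=2N/f$, then $|H|\le f$, and we take $S\subset V$. If $\Delta=\ell\sqrt{N/n}$, the last term is at most $8/(3\pi^2)$ for any $S$. In both cases the right side is at most $3$. By Cauchy–Schwarz,
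$$R\le\sqrt{\kappa\Sigma_S}+\|\bar x_S-o\|\le\sqrt{3(\kappa+1)} .$$
Hence $\kappa+1\ge R^2/3=2\ell^2/(9\pi^2\Delta)\ge\ell^2/(45\Delta)$. ∎

The second bound concerns large $m$. A rule that discards few vectors must keep one that it has compared only with Byzantine vectors.

**Theorem 5 (Many vectors).** *Let $f\ge1$ and $d\ge1$. Every robust $(m,N)$-rule satisfies*
$$N\ge\frac m2\qquad\text{and}\qquad N>\frac n4\left(\frac f{n-f-m+2}-1\right).$$

*Proof.* A selected index must belong to a pair of $E$, since otherwise its vector could be sent to infinity without changing the selection. This gives the first bound.

Let $k=n-f-m+2$, and suppose that the second bound fails, so that $k(1+4N/n)\le f$. At least $n/2>f$ indices have degree at most $4N/n$. Among them, a greedy choice gives an independent set $U$ of size $k$. It has at most $4kN/n\le f-1$ neighbors. Choose a set $Z$ of size $f-1$ that contains these neighbors and is disjoint from $U$. As $k\le f$, there is an index $o\notin U\cup Z$.

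Work on a line. Put $x_i=1$ for $i\in Z$, $x_o=\varepsilon>0$, and $x_i=0$ otherwise. Since $|U\cup Z|=n-m+1$, the selected set $M$ contains some $w\in U\cup Z$. If $w\in U$, move $x_w$ to $2$. This changes no queried distance, so it does not change $M$. In either case, $\bar x_M\ge1/m$.

Take $S$ of size $n-f$ that contains $o$ and avoids $Z\cup\{w\}$. Then $\bar x_S\le\varepsilon$ and $0<\Sigma_S\le\varepsilon^2$. Letting $\varepsilon\to0$ contradicts robustness. ∎

## 4 Proofs

Fix the inputs and a set $S$ of size $h$. Write
$$\mu=\bar x_S,\qquad\sigma^2=\Sigma_S,\qquad r_i=\|x_i-\mu\|,\qquad\tau=\sigma\sqrt{\frac{8h}{n-2f}} .$$
Note that $\sqrt8\,\sigma\le\tau\le\sigma\sqrt{8/\gamma}$. Until the end of the proof of Theorem 1, $q$ and $D$ are as in its statement. In particular $q\le1/4$.

### 4.1 Elementary relations

For multisets $A$ and $B$, expanding the square gives [1, Lemma 1]
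$$\frac1{|A||B|}\sum_{i\in A,\,j\in B}\|x_i-x_j\|^2=\|\bar x_A-\bar x_B\|^2+\Sigma_A+\Sigma_B. \tag{2}$$
So the distances within $A\cup B$ determine $\Sigma_A$, $\Sigma_B$ and $\|\bar x_A-\bar x_B\|$.

For any set $M$ of size $m$, we have
$$m(\bar x_M-\mu)=\sum_{i\in M\setminus S}(x_i-\mu)-\sum_{i\in S\setminus M}(x_i-\mu).$$
Since $|S\setminus M|\le n-m$, Cauchy–Schwarz gives
$$m\|\bar x_M-\mu\|\le\sum_{i\in M\setminus S}r_i+\sigma\sqrt{h(n-m)}. \tag{3}$$

For $A\subset[n]$, let $\Gamma(A)$ be the set of indices $i$ such that at least $D/2$ entries of $L_i$ lie in $A$. Let $\overline A$ be the smallest superset of $A$ with $\Gamma(\overline A)\subset\overline A$. Put $b=n/2-\gamma n/8$.

**Lemma 1.** *If $|A|\le b$, then $|\Gamma(A)|\le q|A|$. If $|A|\le f+\gamma n/8$, then $|\overline A|\le|A|/(1-q)\le b$.*

*Proof.* By (1), the vector $P\mathbf 1_A-\frac{|A|}n\mathbf 1$ has squared norm at most $4|A|/D$. If $|A|\le b$, its coordinates on $\Gamma(A)$ are at least $\gamma/8$. Hence $|\Gamma(A)|\le256|A|/(\gamma^2D)\le q|A|$.

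Next, $f+\gamma n/8=b-\gamma n/4\le(1-q)b$. The sets $A_0=A$ and $A_{k+1}=A\cup\Gamma(A_k)$ increase to $\overline A$. By the first part and induction, each has size at most $|A|/(1-q)\le b$. ∎

For $u\ge\tau$, define
$$\nu(u)=\#\{i\in S:r_i>u\},\qquad B_u=([n]\setminus S)\cup\{i:r_i>u\}.$$
Markov's inequality gives $\nu(u)\le\gamma n/8$. As $|B_u|=f+\nu(u)$, both parts of Lemma 1 apply to $B_u$.

### 4.2 Two key lemmas

The first lemma shows that almost all honest indices have low scores.

**Lemma 2.** *More than $n/2$ indices have score at most $2\tau$. Moreover, there is a set $S'\subset S$ of size $h-\lfloor4qf\rfloor$ such that*
$$\|(c-2\tau)_+\|_{S'}\le(1+4\sqrt q)\,\sigma\sqrt h .$$

*Proof.* For $u\ge\tau$, let $K_u=[n]\setminus\overline{B_u}$. Its members are honest and lie within $u$ of $\mu$. None is in $\Gamma(\overline{B_u})$, so each has more than half of its list in $K_u$. Thus $K_u$ is $2u$-supported. Since $|K_\tau|\ge n-b>n/2$, the first claim follows.

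For $i\in S$, let $\theta_i$ be the least $u\ge\tau$ with $i\notin\Gamma(\overline{B_u})$, or $+\infty$ if there is none. The minimum is attained because $u\mapsto B_u$ is a decreasing, right-continuous step function. If $\theta_i$ is finite, then $K_{\theta_i}\cup\{i\}$ is $\max(2\theta_i,r_i+\theta_i)$-supported. Hence
$$(c_i-2\tau)_+\le r_i+2(\theta_i-\tau). \tag{4}$$
By Lemma 1, for $u\ge\tau$,
$$\#\{i\in S:\theta_i>u\}\le|\Gamma(\overline{B_u})|\le\frac q{1-q}\big(f+\nu(u)\big)\le4q\max(f,\nu(u)).$$

Obtain $S'$ by removing from $S$ the $\lfloor4qf\rfloor$ indices with largest $\theta_i$. If $\nu(u)\le f$, this removes every index with $\theta_i>u$. Therefore $\#\{i\in S':\theta_i>u\}\le4q\nu(u)$ for all $u\ge\tau$. Multiplying by $2(u-\tau)$ and integrating gives
$$\|\theta-\tau\|_{S'}^2\le4q\|(r-\tau)_+\|_S^2\le4qh\sigma^2 .$$
Together with (4), this proves the second claim. ∎

The second lemma shows that few indices, honest or not, are much farther from $\mu$ than their score indicates. Put $e_i=(r_i-c_i-\tau)_+$.

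**Lemma 3.** *For every finite $t$ and every $u\ge\tau$,*
$$\#\{i\in C_t:r_i>c_i+u\}\le q\,\#\{j\in C_t:r_j>u\}. \tag{5}$$
*Consequently, $\|e\|_{C_t}\le2\sqrt q\,\|c\|_{C_t}$.*

*Proof.* Let $A=\{j\in C_t:r_j>u\}$, which is a subset of $B_u$. Suppose that $i\in C_t$ and $r_i>c_i+u$. At least $D/2$ entries $j$ of $L_i$ lie in $C_{c_i}\subset C_t$ and satisfy $\|x_i-x_j\|\le c_i$. They all have $r_j>u$, so $i\in\Gamma(A)$. Lemma 1 now gives (5).

Multiplying (5) by $2(u-\tau)$ and integrating, we obtain
$$\|e\|_{C_t}\le\sqrt q\,\|(r-\tau)_+\|_{C_t}\le\sqrt q\,\big(\|e\|_{C_t}+\|c\|_{C_t}\big).$$
The last claim follows because $\sqrt q\le1/2$. ∎

### 4.3 The two bounds for sparse MultiKrum

*Proof of Theorem 1(i).* The selected set $M$ carries the $m\le|S'|$ lowest scores. By Lemma 2,
$$\|(c-2\tau)_+\|_M\le(1+4\sqrt q)\sigma\sqrt h,\qquad\|c\|_M\le(2\tau+3\sigma)\sqrt h\le3.1\,\tau\sqrt h. \tag{6}$$
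Let $Z=M\setminus S$, so that $|Z|\le f\le n-m$. Let $t$ be the largest score in $M$. Because of ties, $C_t$ may be larger than $M$, so we split $Z$ into $Z_0=\{i\in Z:c_i<t\}$ and $Z_1=Z\setminus Z_0$.

The set $\{i:c_i<t\}$ is contained in $M$, and is either empty or of the form $C_{t'}$. By Lemma 3,
$$\sum_{i\in Z_0}e_i\le2\sqrt{qf}\,\|c\|_M .$$
For $Z_1$, we use $\|c\|_{C_t}^2\le\|c\|_M^2+(n-m)t^2$ and $|Z_1|t^2\le\|c\|_M^2$. By Lemma 3 again,
$$\sum_{i\in Z_1}e_i\le2\sqrt{q|Z_1|}\,\|c\|_{C_t}\le2\sqrt{q(f+n-m)}\,\|c\|_M .$$
With (6), these two bounds give $\sum_{i\in Z}e_i\le15\,\tau\sqrt{qh(n-m)}$.

Finally, $r_i\le3\tau+(c_i-2\tau)_++e_i$. Summing over $Z$ and using (6) and $4\sigma\le2\tau$, we get
$$\sum_{i\in Z}r_i\le\sqrt{h(n-m)}\,\Big(\sigma+17\sqrt q\,\tau+3\sqrt{f/h}\;\tau\Big).$$
Insert this in (3) and substitute the value of $\tau$. Since $17\sqrt8<49$ and $3\sqrt8<9$, the bound follows. ∎

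*Proof of Theorem 1(ii).* By Lemma 2, $M\subset C_{2\tau}$. Let $a_k=\#\{i\in C_{2\tau}:r_i>(2k+1)\tau\}$. Then $a_0\le|B_\tau|\le n/2$, and (5) gives $a_{k+1}\le qa_k$. If $\tau=0$, this forces $a_0=0$, and all selected vectors equal $\mu$.

Otherwise, let $k=\lceil\ell/\log(1/q)\rceil$, so that $a_{k+j}\le4^{-j}m/2$ for $j\ge0$. We have
$$r_i\le(2k+1)\tau+2\tau\sum_{j\ge0}\mathbf 1\{r_i>(2k+2j+1)\tau\}.$$
Taking norms over $M$ gives
$$\frac{\|r\|_M}{\sqrt m}\le(2k+1+2\sqrt2)\,\tau\le2\Big(3+\frac\ell{\log(1/q)}\Big)\tau. \tag{7}$$
The left side bounds $\|\bar x_M-\mu\|$, which proves the claim. ∎

*Remark 2.* Bound (7) remains valid if every list entry involving an index outside $S$ is assigned the length $+\infty$. Indeed, Lemma 2 uses only pairs inside $S$, and Lemma 3 uses only that assigned lengths are at least the true distances. In this variant, the indices outside $S$ have infinite score, so $M\subset S$.

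### 4.4 Removing the logarithm

For Theorem 2, we apply sparse MultiKrum to the means of small blocks. These means are concentrated enough to absorb the factor $\ell$ in (7).

*Proof of Theorem 2.* If $m>n/18$, Theorem 1(ii) suffices. So assume $9m\le n/2$.

*Step 1: a reliable half.* Use sparse MultiKrum with $q=\gamma/4$ to select a set $A$ of $\lfloor n/2\rfloor\ge n/3$ indices. By (7),
$$\rho^2:=\Sigma_A+\|\bar x_A-\mu\|^2=O(\sigma^2/\gamma).$$

*Step 2: blocks.* Fix lists $L'_i$ of length $D'=\lceil\max(4608,\ell^2)\rceil$ whose matrix $P'$ satisfies (1). Block $i$ is the multiset of entries of $L'_i$ that lie in $A$. Let $\beta_iD'$ be its size, and call the block *large* if $\beta_i\ge1/4$. Applying (1) to $\mathbf 1_A$ shows that at most $576n/D'\le n/8$ blocks are not large.

Let $y_i$ and $v_i$ be the mean and variance of a large block $i$. Put $z_j=x_j-\bar x_A$ for $j\in A$, and $z_j=0$ otherwise. Then $\sum_jz_j=0$ and $\sum_j\|z_j\|^2\le n\rho^2$. Moreover,
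$$(P'z)_i=\beta_i(y_i-\bar x_A),\qquad \beta_iv_i\le\sum_jP'_{ij}\|z_j\|^2 .$$
Summing over large blocks, and using (1) for the first bound, we get
$$\sum_i\|y_i-\bar x_A\|^2\le\frac{64n\rho^2}{D'},\qquad\sum_iv_i\le4n\rho^2. \tag{8}$$
At most $n/16$ large blocks have $v_i>64\rho^2$. Let $T$ consist of the $\lceil3n/4\rceil$ large blocks of smallest variance. All of them have $v_i\le64\rho^2$.

*Step 3: selecting blocks.* Apply the variant of Remark 2 to the points $y_i$, with honest set $T$, with $\lfloor n/4\rfloor$ in place of $f$, with $q=1/8$, and with lists $L''_i$ of length $8192$. The points outside $T$ play no role. Select a set $M'\subset T$ of $9m$ blocks. By (8), both the variance of $(y_i)_{i\in T}$ and $\|\bar y_T-\bar x_A\|^2$ are $O(\rho^2/D')$. So (7) gives
$$\frac1{9m}\sum_{i\in M'}\|y_i-\bar x_A\|^2=O(\ell^2\rho^2/D')=O(\rho^2). \tag{9}$$

*Step 4: selecting inputs.* Call an entry $j$ of block $i$ *central* if $\|x_j-y_i\|^2\le2v_i$. By Markov's inequality, a large block has at least $D'/8$ central entries. Choose $m$ distinct indices one at a time, each central in a different block of $M'$. This is possible: after $k<m$ choices, the unused blocks have more than $mD'$ central entries, while the chosen indices account for at most $kD'$ entries.

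An index $j$ chosen from block $i$ satisfies $r_j\le\sqrt{128}\,\rho+\|y_i-\bar x_A\|+\rho$. By (9), the average of the chosen vectors is within $O(\rho)$ of $\mu$.

*The budget.* Besides the pairs of Step 1, read all pairs within $L'_i\cup L'_j$, for every $i$ and every entry $j$ of $L''_i$. These $O(nD'^2)$ pairs do not depend on the inputs. By (2), they determine every quantity on which the choices in Steps 2–4 are based. ∎

For Theorem 3, we need to reduce a reliable set to one point.

**Lemma 4.** *Given a set $A$ of $2^k$ indices, a deterministic algorithm making $O(2^k)$ adaptive distance queries finds $i\in A$ with $\|x_i-\bar x_A\|^2=O(\Sigma_A)$.*

*Proof.* We construct $A=A_0\supset A_1\supset\dots\supset A_k$, halving the size each time. In round $j$, write $|A_j|=2p$ and $\lambda_j=2^{-1-j/4}$. Take a $p\times p$ matrix $P$ as in (1), with $D=\lceil4/\lambda_j^2\rceil$.

Group the points of $A_j$ into pairs $(u_a,v_a)$, and put $w_a=(u_a-v_a)/2$. Then $\frac1p\sum_a\|w_a\|^2\le\Sigma_{A_j}$. A choice of signs $s_a\in\{\pm1\}$ splits $A_j$ into two halves, whose means are $\bar x_{A_j}\pm\frac1p\sum_as_aw_a$.

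Each inner product $\langle w_a,w_b\rangle$ is determined by four distances. Query these whenever $P_{ab}>0$, and choose the signs one at a time so that
$$\sum_{a\ne b}P_{ab}s_as_b\langle w_a,w_b\rangle\le0 .$$
By (1), which also gives $P_{aa}\le\lambda_j+1/p$,
$$\frac1p\Big\|\sum_as_aw_a\Big\|^2\le\sum_{a,b}P_{ab}s_as_b\langle w_a,w_b\rangle+\lambda_j\sum_a\|w_a\|^2\le\Big(2\lambda_j+\frac1p\Big)\sum_a\|w_a\|^2 .$$
So the mean of either half is within $\sqrt{(2\lambda_j+1/p)\Sigma_{A_j}}$ of $\bar x_{A_j}$.

For each half, number its points $y_1,\dots,y_p$ and compute $\frac1{2p}\sum_{a,b}P_{ab}\|y_a-y_b\|^2$. By (1), this lies between $1-\lambda_j$ and $1+\lambda_j$ times the variance of that half. Let $A_{j+1}$ be the half with the smaller value. The two variances average at most $\Sigma_{A_j}$, so
$$\Sigma_{A_{j+1}}\le\frac{1+\lambda_j}{1-\lambda_j}\,\Sigma_{A_j}.$$

Since $\sum_j\lambda_j$ converges, $\Sigma_{A_j}=O(\Sigma_A)$ for all $j$. The total movement of the mean is therefore at most
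$$O(\sqrt{\Sigma_A})\sum_{j<k}\big(\sqrt{2\lambda_j}+2^{-(k-j-1)/2}\big)=O(\sqrt{\Sigma_A}).$$
Round $j$ makes $O(2^{k-j}2^{j/2})$ queries, for a total of $O(2^k)$. ∎

*Proof of Theorem 3.* We may assume $n\ge2$. Use sparse MultiKrum with $q=\gamma/4$ to select a set $A$ whose size is a power of two in $(n/4,n/2]$. By (7) and Lemma 4, we find an input $y$ with $\|y-\mu\|=O(\sigma/\sqrt\gamma)$. Query all distances to $y$, and let $M$ index the $m$ nearest inputs. Since $m\le h$,
$$\frac1m\sum_{i\in M}\|x_i-y\|^2\le\frac1h\sum_{i\in S}\|x_i-y\|^2=\sigma^2+\|y-\mu\|^2 .$$
Hence $\|r\|_M/\sqrt m=O(\sigma/\sqrt\gamma)$, which proves the theorem for $m\le n/2$. For $m>n/2$, insert $\sum_{i\in M\setminus S}r_i\le\sqrt{n-m}\,\|r\|_M$ in (3). ∎

## 5 Illustration

Fix $\varepsilon>0$, and suppose that $\varepsilon n\le f\le(1/2-\varepsilon)n$ and $d\ge n-1$. The bounds then give the following picture, summarized in Table 1.

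**Corollary 2.** *The following hold, with constants depending on $\varepsilon$, and in (a) also on $D$.*

*(a) For every sufficiently large constant $D$ and every $m\le n/2$,*
$$1+\kappa_m^\star(Dn)=\Theta\big(\log^2(n/m)\big).$$

*(b) For $n/2\le m\le n-f$, the least $N$ for which $\kappa_m^\star(N)$ is finite is*
$$\Theta\left(\frac{n^2}{n-f-m+1}\right),$$
*and a budget of this order already gives a bounded coefficient.*

*(c) As $n\to\infty$, a bounded coefficient can be obtained from $O(n)$ fixed distances if and only if both $m$ and $n-f-m$ are $\Omega(n)$.*

*Proof.* Part (a) combines Theorems 1(ii) and 4. In (b), the lower bound is Theorem 5, and the upper bound is Theorem 1(i) with $q=\min\big(\frac\gamma4,\frac{n-f-m+1}{5f}\big)$. Part (c) follows from (a) and (b). ∎

For example, let $f=n/10$ and let $n$ be large. A linear budget suffices to average $89\%$ of the inputs with a bounded coefficient. Averaging $90\%$ of them robustly requires a constant fraction of all pairs.

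## 6 Concluding remarks

Selection by distances reaches the optimal order of robustness on a linear budget. When the pairs are fixed in advance and a constant fraction of workers is Byzantine, the rule must average a constant fraction of the inputs and discard somewhat more than $f$ of them. This gives a reason to prefer MultiKrum to Krum beyond the one in [1], and a reason to choose $m$ below $n-f$.

Our constants are not optimized. Theorem 1 requires $D\ge1024$, so the proved savings concern large $n$, and we have run no experiments. The main question left open is the exact power of $\log n$, between $2$ and $4$, in the number of fixed distances needed to select one vector with a bounded coefficient.
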